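\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{A\arabic{condition}}
\newtheorem*{conditionvc}{Condition VC}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Anti-concentration and exact confidence bands\\ without Gaussian approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform confidence bands are usually justified by replacing an empirical process with a Gaussian process and using the anti-concentration of the Gaussian supremum. We show that the Gaussian process can be dispensed with. Our first result is an anti-concentration inequality for the supremum of an arbitrary sum of independent processes. It requires no moments and no entropy bound, and its order is optimal. Up to absolute constants, it contains the Kolmogorov--Rogozin inequality, the Littlewood--Offord theorem for polytopes, and the Gaussian inequalities of Nazarov and of Chernozhukov, Chetverikov and Kato.

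Our second result compares, in relative error, the laws of such a supremum under two product measures with close marginals. It validates the parametric and smoothed bootstraps in regimes where Gaussian approximation is false. For maxima of $p$ sample means with arbitrary covariance and $q>2$ bounded marginal moments, a root-$n$ accurate pilot law gives consistency when $\log p=o(\sqrt n)$, and this threshold cannot be improved by any method. For kernel density estimators we obtain asymptotically exact bands whenever $nh^d/\log n\to\infty$. By contrast, the coverage of Gaussian multiplier bands can tend to zero throughout the range $\log n\ll nh^d\ll\log^3n$.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with joint law $P=\bigotimes_iP_i$, and let
\[
\hat m(t):=\sum_{i=1}^n g_{i,t}(X_i),\qquad t\in T,
\]
be a family of linear estimators with means $m_P(t)$ and standard deviations $\sigma_P(t)\in(0,\infty)$. The leading example is a kernel density estimator, where $t$ consists of a point and a bandwidth. A confidence band for $m_P$ is determined by a quantile of the supremum of $|Z_P|$, where
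\begin{equation}\label{eq:Z}
Z_P(t):=\frac{\hat m(t)-m_P(t)}{\sigma_P(t)}.
\end{equation}
We call a band \emph{asymptotically exact} if its coverage probability tends to the nominal level $1-\alpha$ uniformly over the model. Such a band is in particular honest.

Classical proofs of exactness pass through a Gumbel limit \cite{BR,GN}. Chernozhukov, Chetverikov and Kato \cite{CCK} showed that no limit law is needed. They couple the supremum of $|Z_P|$ with that of $|G|$, where $G$ is a centered Gaussian process with unit variances. They then convert the coupling error into a coverage error through the anti-concentration inequality
\begin{equation}\label{eq:cck}
\sup_x\Pr\big(\big|\|G\|_T-x\big|\le\eps\big)\le4\eps\,(\E\|G\|_T+1).
\end{equation}
In this argument the Gaussian process is the only source of anti-concentration, so the method ends where Gaussian approximation ends. That boundary is now known. For $p$ bounded coordinates it lies at $\log p\asymp n^{1/3}$ \cite{CCKK}. With finitely many marginal moments it lies at a polynomial value of $p$ \cite{KP}. For density estimators, Gaussian critical values can fail once $nh^d\ll\log^3n$.

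This paper shows that \eqref{eq:cck} reflects a general property of sums of independent processes. For instance, if the data are i.i.d.\ and the standardized functions $g_t$ have third absolute moments at most $\kappa$, then for every $n$
\begin{equation}\label{eq:intro}
\sup_x\Pr\big(\big|\|Z_P\|_T-x\big|\le\eps\big)\le C\Big(\eps+\frac{\kappa}{\sqrt n}\Big)(\E\|Z_P\|_T+1).
\end{equation}
Nothing else is assumed about the class of functions, and its Gaussian analogue may be unbounded. Moreover, the last factor may be replaced by a complexity $a$ computed from clipped summands. For a class of $p$ functions one can take $a=2\sqrt{\log 2p}$, however heavy the tails are. The underlying inequality, Theorem~\ref{thm:KR}, needs no moments at all. For a one-point index set it is the Kolmogorov--Rogozin inequality.

We then remove the Gaussian process from the other half of the argument. Suppose that $Q$ is a product law whose marginal likelihood ratios with respect to $P$ lie in $[1-\eta,1+\eta]$. In the setting of \eqref{eq:intro}, Theorem~\ref{thm:comp} shows that the laws of the centered supremum under $P$ and under $Q$ are within Kolmogorov distance
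\[
Ca\big(\sqrt\eta+\kappa/\sqrt n\big).
\]
When this quantity is small, it also bounds the \emph{relative} error of tail probabilities as small as $e^{-a^2}$. Simulation from a pilot estimate of $P$ is therefore consistent as soon as $a^2\eta\to0$ and $a\kappa/\sqrt n\to0$. We show that neither condition can be dropped. We also show that, without a pilot, no method can succeed at this level of generality.

As an application we treat densities in H\"older classes. For the function classes of \cite{CCK}, with envelope $b_n$ and entropy $\Lambda_n$, the requirement that $b_n^2\Lambda_n^4/n$ be polynomially small is replaced by $b_n^2\Lambda_n/n\to0$, provided $\Lambda_n$ grows more slowly than a small power of $n$. For convolution kernels this is the usual condition $nh^d/\log n\to\infty$ for uniform consistency of the estimator itself.

\subsection{Related references}

For a single sum, the bound we extend is due to Kolmogorov, Rogozin \cite{Rog} and Esseen \cite{Ess}. Its classical vector versions, such as \cite{Kan}, concern small balls. Inference on suprema needs thin shells around large convex sets instead. For Gaussian measures these were treated in \cite{Naz,CCK15,CCK}.

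The closest non-Gaussian result known to us is the Littlewood--Offord theorem for polytopes of O'Donnell, Servedio and Tan \cite{OST}, which builds on an edge-counting argument of Kane \cite{Kane}. It concerns random signs with coefficients bounded away from zero, and it depends on the number of facets. Deng and Zhang \cite{DZ} obtained non-Gaussian anti-concentration and bootstrap consistency by Lindeberg's method, under moment conditions and for $\log^5p\ll n$. Bounds under assumptions on the copula are given in \cite{CMU}.

The sharp Gaussian approximation over rectangles is due to Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK}; see also Lopes and Masini \cite{LM}. For coordinates bounded by $B$ its error is $CBn^{-1/2}\log(ep)\,\E\|G\|_T$. Transferring \eqref{eq:cck} through it thus costs a factor $\log p$ that is absent from \eqref{eq:intro}. Relative errors are studied in \cite{CC}. There, for bounded data and arbitrary covariance, multiplier critical values are shown to be valid when $\log(np/\alpha)=o(n^{1/5})$. Those results need no pilot, so they complement ours. The idea of justifying bootstrap bands by a coupling, with no limit law, appears already in \cite{NP}.

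Our proof uses an exchangeable pair and a piecewise linear test function, as in the concentration inequality approach to Stein's method \cite{CGS}. It bounds a quadratic term from below by contraction, as in \cite{Men}. The additional observation is that the increment at the maximizer is monotone under an exchange, and that this monotonicity survives clipping. It takes the place of the cancellation of edges in \cite{Kane}.

\subsection{Organization of the paper}

Section~\ref{sec:anti} states the anti-concentration inequalities. Section~\ref{sec:generic} gives the comparison inequality, the resulting bands, and the lower bounds. Section~\ref{sec:density} treats density estimation. The proofs are in the Appendix.

\subsection{Notation}

The index set $T$ is countable and nonempty, and $\|z\|_T:=\sup_{t\in T}|z(t)|$. We write $y_+:=y\vee0$, $y_-:=(-y)_+$ and
\[
\tau_\lambda(y):=(-\lambda)\vee(y\wedge\lambda).
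\]
Functions of a real variable act on elements of $\R^T$ coordinatewise. The variables $s_1,\dots,s_n$ are independent symmetric signs, independent of everything else. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may differ from line to line.

\section{Anti-concentration of suprema of sums of independent processes}\label{sec:anti}

Let $\xi_1,\dots,\xi_n$ be independent random elements of $\R^T$, and let $\xi_1',\dots,\xi_n'$ be independent copies. They need not be centered, integrable or identically distributed. Put
\[
W:=\sup_{t\in T}\sum_{i=1}^n\xi_i(t)\in(-\infty,\infty].
\]
For $\lambda>0$ define $u_i:=\tau_1((\xi_i-\xi_i')/\lambda)$ and
\[
D_\lambda:=\inf_{t\in T}\sum_{i=1}^n\E[u_i(t)^2],\qquad
R_\lambda:=\E\Big[\Big(\sup_{t\in T}\sum_{i=1}^nu_i(t)\Big)_+\Big].
\]
Thus $D_\lambda$ is the smallest variance of the clipped and symmetrized sum, and $R_\lambda$ measures its complexity. Both are always finite.

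\begin{theorem}[Anti-concentration for suprema of independent sums]\label{thm:KR}
If $D_\lambda>0$, then for all $x\in\R$ and $\eps>0$,
\[
\Pr(x<W\le x+\eps)\le\Big(\frac{2\eps}{\lambda}+10\Big)\frac{R_\lambda}{D_\lambda}.
\]
\end{theorem}

\begin{corollary}\label{cor:finite}
If $T$ has $p$ elements and $D_\eps>0$, then for all $x\in\R$,
\[
\Pr(x<W\le x+\eps)\le18\sqrt{\log(p+1)/D_\eps}.
\]
\end{corollary}

\begin{remark}[Special cases]
For $p=1$, Corollary~\ref{cor:finite} is Esseen's form of the Kolmogorov--Rogozin inequality. For $\xi_i(t)=A_{ti}s_i-b_t/n$ with $|A_{ti}|\ge1$ we have $D_2=n/2$, and we recover \cite[Theorem 2.2]{OST} up to the constant.

Next let $G$ be a centered Gaussian vector with unit variances, and let the $\xi_i$ be copies of $G/\sqrt n$. As $n\to\infty$, $D_\lambda\to2/\lambda^2$ and $R_\lambda\to\sqrt2\,\E[W_+]/\lambda$. Letting $\lambda\to0$ afterwards gives
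\[
\Pr(x<W\le x+\eps)\le\sqrt2\,\eps\,\E[W_+].
\]
This implies Theorem 2.1 of \cite{CCK} and \eqref{eq:cck}, constants included. The same limit in Corollary~\ref{cor:finite}, with arbitrary means, gives Nazarov's inequality up to the constant.
\end{remark}

We now return to the process \eqref{eq:Z}. From here on,
\[
\xi_i(t):=\frac{g_{i,t}(X_i)-\E_P[g_{i,t}(X_i)]}{\sigma_P(t)},
\]
so that $Z_P=\sum_i\xi_i$ and $\sum_i\E_P[\xi_i(t)^2]=1$. Two numbers describe this process.

\begin{condition}[Lindeberg level]\label{A1}
The number $\theta>0$ satisfies $\sum_i\E_P[\xi_i(t)^21\{|\xi_i(t)|>\theta\}]\le1/4$ for every $t\in T$.
\end{condition}

\begin{condition}[Clipped complexity]\label{A2}
The number $a\ge1$ satisfies $\E_P\big\|\sum_is_i\tau_{1/a}(\xi_i)\big\|_T\le a$.
\end{condition}

Condition~\ref{A1} involves one index at a time. If $\E_P|\sqrt n\,\xi_i(t)|^q\le\kappa$ for some $q>2$ and all $i,t$, it holds with $\theta=(4\kappa)^{1/(q-2)}/\sqrt n$. By Lemma~\ref{lem:tools}, Condition~\ref{A2} holds whenever
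\begin{equation}\label{eq:achoice}
a\ge1\vee4\E_P\|Z_P\|_T\qquad\text{or}\qquad a\ge2\sqrt{\log(2|T|)}.
\end{equation}
If it holds for $a$, then it holds for every $a'\ge2a$. Both conditions pass to subsets of $T$. They are also unchanged when we adjoin the functions $-g_{i,t}$, so one-sided statements below imply two-sided ones.

For $y:T\to\R$ define the exit probability
\[
\Gamma_P(y):=\Pr\nolimits_P\big(Z_P(t)>y(t)\text{ for some }t\in T\big).
\]

\begin{theorem}[Anti-concentration for empirical processes]\label{thm:emp}
Under Conditions~\ref{A1} and~\ref{A2}, for all $y:T\to\R$ and $\eps>0$,
\[
\Gamma_P(y)-\Gamma_P(y+\eps)\le Ca(\eps+\theta)\big\{\Gamma_P(y)+e^{-a^2}\big\}.
\]
\end{theorem}

Inequality \eqref{eq:intro} follows by taking $y$ constant and using the first choice in \eqref{eq:achoice}.

\begin{remark}[Optimality]\label{com:sharp}
The term $a\eps$ is attained by independent Gaussian coordinates. To see that $a\theta$ is attained too, let $B$ be binomial$(n,1/2)$ and let $k\in[n/2+\sqrt n,n]$ be an integer. Put $p=\lfloor1/\Pr(B\ge k)\rfloor$, so that $\log p\asymp(k-n/2)^2/n$ by the standard binomial tail estimates. The maximum of $p$ independent copies of $B$ equals $k$ with probability at least
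\[
p\Pr(B=k)\Pr(B<k)^{p-1}\ge c\,\frac{\Pr(B=k)}{\Pr(B\ge k)}\ge c\Big(1-\frac{n-k}{k+1}\Big)\ge c\sqrt{\frac{\log p}{n}}.
\]
Here $\theta=n^{-1/2}$ and $a\asymp\sqrt{\log p}$, so this atom has mass of order $a\theta$. The same example attains the order of Theorem~\ref{thm:KR} and of Corollary~\ref{cor:finite}.
\end{remark}

\section{Generic construction of exact confidence bands}\label{sec:generic}

\subsection{A comparison inequality}

We say that $Q=\bigotimes_iQ_i$ is \emph{$\eta$-close} to $P$ if $(1-\eta)P_i\le Q_i\le(1+\eta)P_i$ for every $i$. For such $Q$ let
\[
\Gamma_Q(y):=\Pr\nolimits_Q\big(\hat m(t)-m_Q(t)>\sigma_P(t)y(t)\text{ for some }t\in T\big).
\]
The estimator is centered under $Q$, while the thresholds are the same as in $\Gamma_P(y)$. When $\eta\gg n^{-1/2}$, the laws $P$ and $Q$ may be almost mutually singular. Put
\[
\rho:=a(\sqrt\eta+\theta).
\]

\begin{theorem}[Comparison of suprema under close product laws]\label{thm:comp}
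Suppose that $P$ satisfies Conditions~\ref{A1} and~\ref{A2}, and that $Q$ is $\eta$-close to $P$ for some $\eta>0$. If $\rho\le c$, then for all $y:T\to\R$,
\[
|\Gamma_Q(y)-\Gamma_P(y)|\le C\rho\big\{\Gamma_P(y)+e^{-a^2}\big\}.
\]
Consequently $\sup_y|\Gamma_Q(y)-\Gamma_P(y)|\le C\rho$, whatever the size of $\rho$.
\end{theorem}

The second choice in \eqref{eq:achoice} gives the following finite-dimensional form.

\begin{corollary}\label{cor:rect}
Let $X_1,\dots,X_n$ be i.i.d.\ in $\R^p$ under $P$, with sample mean $\bar X$. Suppose that each standardized coordinate has $q$th absolute moment at most $\kappa$, where $q>2$. If $Q$ is $\eta$-close to $P$, then for every closed rectangle $A\subset\R^p$,
\[
\big|\Pr\nolimits_Q(\bar X-\E_Q\bar X\in A)-\Pr\nolimits_P(\bar X-\E_P\bar X\in A)\big|\le C_{q,\kappa}\sqrt{(\eta+n^{-1})\log(2p)}.
\]
\end{corollary}

Hence a bootstrap from a fitted law with $\eta=O_P(n^{-1/2})$ is consistent for $\log p=o(\sqrt n)$. No condition on the covariance matrix or on $\max_j|X_{ij}|$ is involved.

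\begin{remark}[Unbounded likelihood ratios]
Closeness may fail on a small set. Let $r_i=dQ_i/dP_i$ and $e_i=r_i-1-\tau_{\eta/2}(r_i-1)$. Suppose only that $\|e_i\|_{L_2(P_i)}\le\delta/n$ for some $\delta\le\eta/2\le1/2$. The product law with densities $r_i-e_i+\int e_i\,dP_i$ is $\eta$-close to $P$ and within total variation distance $\delta$ of $Q$. By the Cauchy--Schwarz inequality, its mean function is within $\delta\sigma_P$ of $m_Q$. Theorems~\ref{thm:emp} and~\ref{thm:comp} then give $\sup_y|\Gamma_Q(y)-\Gamma_P(y)|\le C\rho+\delta$. For example, a Gaussian location shift of order $n^{-1/2}$ is covered with $\eta\asymp\sqrt{\log n/n}$ and $\delta=1/n$.
\end{remark}

\subsection{Main result on confidence bands}

Let $\hat Q$ be a product law estimated from the data. Sample splitting is not required. Let $w:T\to[0,\infty)$ be a fixed penalty. The choice $w=0$ gives the usual band, and other choices give multiscale bands. We assume that the data-dependent quantities below are measurable.

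\begin{algorithm}[Bootstrap from a pilot law]\label{alg}
Let $\hat c(\alpha)$ be the $(1-\alpha)$-quantile of $\sup_t\{|Z_{\hat Q}(t)|-w(t)\}$ for a sample drawn from $\hat Q$. Define
\[
\mathcal C(t):=\big\{z\in\R:\ |\hat m(t)-z|\le\sigma_{\hat Q}(t)\big(\hat c(\alpha)+w(t)\big)\big\},\qquad t\in T.
\]
If $\sigma_{\hat Q}$ is not positive and finite on $T$, define the band arbitrarily.
\end{algorithm}

We write $m\in\mathcal C$ if $m(t)\in\mathcal C(t)$ for all $t$.

\begin{condition}[Pilot and bias]\label{A3}
The target $m:T\to\R$ satisfies $|m-m_P|\le\sqrt\eta\,\sigma_P$, and
\[
\Pr\nolimits_P(\hat Q\text{ is not $\eta$-close to }P)+\Pr\nolimits_P\big(\|Z_P\|_T>\eta^{-1/2}\big)\le\delta.
\]
\end{condition}

The second probability enters only because the standard deviations are estimated.

\begin{theorem}[Exact generic confidence bands]\label{thm:band}
Suppose that Conditions~\ref{A1}--\ref{A3} hold and that $\rho\le c$. Then for every $\alpha\in[e^{-a^2},1)$,
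\[
\big|\Pr\nolimits_P(m\notin\mathcal C)-\alpha\big|\le C(\rho\alpha+\delta).
\]
\end{theorem}

The constants are absolute, so the conclusion is uniform over any model on which the conditions hold uniformly.

\subsection{Necessity of the conditions}

The term $a\theta$ cannot be removed from Theorem~\ref{thm:comp}. Indeed, in Comment~\ref{com:sharp} an arbitrarily small decrease of the success probability moves the centered atom across the threshold. The next result concerns the pilot. For i.i.d.\ data let
\[
W_n:=\max_{t\in T_n}\frac1{\sqrt n}\sum_{i=1}^n\{g_t(X_i)-\E_P[g_t(X_1)]\}.
\]
We call the law of $W_n$ \emph{estimable} over a sequence of models if some estimator of its distribution function is consistent in the supremum norm, uniformly over the models.

\begin{proposition}[Limits of any method]\label{prop:lower}
There are sequences of models and finite classes of each of the following kinds over which the law of $W_n$ is not estimable.
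\begin{itemize}
\item[(i)] The model has one parameter and a pilot with $\eta=O_P(n^{-1/2})$, the standardized functions have bounded third absolute moments, and $|T_n|=\lceil e^{\sqrt n}\rceil$.
\item[(ii)] Throughout the model, $|g_t|\le2$, $\var_P(g_t(X_1))\ge1$ and $\E_P\|Z_P\|_{T_n}\le3$.
\end{itemize}
\end{proposition}

Part (i) shows that the condition $a^2\eta\to0$ is sharp. In part (ii), $a$ is bounded and $\theta=O(n^{-1/2})$. So Conditions~\ref{A1} and~\ref{A2} alone cannot validate Efron's bootstrap, the multiplier bootstrap, or any other estimator of the law of $W_n$.

\section{Exact confidence bands in H\"older classes}\label{sec:density}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$ on $[0,1]^d$. For $\beta\in(0,1]$ and $L\ge1$, let $\mathcal F$ be the class of such densities with $f\ge1/L$ and $|f(x)-f(x')|\le L|x-x'|^\beta$. Consider estimators
\[
\hat f_n(x,l):=\frac1n\sum_{i=1}^nK_l(X_i,x),\qquad t=(x,l)\in T,
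\]
where $l$ is a smoothing parameter. Suppose that $\sigma_{n,f}^2(x,l):=\var_f(K_l(X_1,x))>0$. The following condition is the one used in \cite{CCK}.

\begin{conditionvc}
The functions $K_l(\cdot,x)/\sigma_{n,f}(x,l)$, $(x,l)\in T$, are bounded in absolute value by $b_n$. For every finitely supported probability measure $\mu$ and every $r\in(0,1)$, they can be covered by $(A_n/r)^{v_n}$ balls of radius $b_nr$ in $L_2(\mu)$. Here $A_n\ge e$ and $v_n\ge1$.
\end{conditionvc}

Put $\Lambda_n:=v_n\log(nA_nb_n)$. We apply Algorithm~\ref{alg} with $\hat Q$ the law of an i.i.d.\ sample from the histogram on $\lceil n^{1/(2+d)}\rceil^d$ equal cubes. This requires no knowledge of $\beta$ or $L$. Let $B_n\ge0$ bound the standardized bias for the target $m$:
\[
\sqrt n\,\big|\E_f[\hat f_n(x,l)]-m(x,l)\big|\le B_n\sigma_{n,f}(x,l),\qquad(x,l)\in T.
\]
The cases of interest are $m(x,l)=f(x)$, and $m=\E_f[\hat f_n]$ with $B_n=0$.

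\begin{theorem}[Exact bands for densities]\label{thm:density}
Let $f\in\mathcal F$ satisfy Condition VC. Put $\gamma:=\beta/(8+4d)$ and
\[
\rho_n:=\sqrt{\Lambda_n}\Big(\frac{b_n}{\sqrt n}+n^{-\gamma}+B_n\Big).
\]
There are $c,C>0$ depending only on $\beta$, $L$ and $d$ such that, if $\rho_n\le c$, then for every $\alpha\in[1/n,1)$,
\[
\big|\Pr\nolimits_f(m\notin\mathcal C)-\alpha\big|\le C\rho_n\alpha.
\]
\end{theorem}

As an example, take a product convolution kernel with compact support and bounded variation. Let $x$ range over a compact subset of $(0,1)^d$, and let the bandwidth range over $[h_n,h_0]$, where $h_0$ is small and $nh_n^d\ge1$. Then Condition VC holds with $b_n^2\le Ch_n^{-d}$ and $\Lambda_n\le C\log n$; see \cite{CCK}. The band for $\E_f[\hat f_n]$ is therefore asymptotically exact over $\mathcal F$, simultaneously in the point and the bandwidth, whenever
\[
nh_n^d/\log n\to\infty.
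\]
The same band is exact for $f$ under the usual undersmoothing condition $B_n\sqrt{\log n}\to0$. Gaussian critical values do not have this property.

\begin{proposition}[Failure of the Gaussian multiplier bootstrap]\label{prop:fail}
Let $d=1$ and $f\equiv1$, and let $\hat f_n$ be the Haar projection estimator with bin width $h_n=2^{-l_n}$. Suppose that $nh_n/\log n\to\infty$ and $nh_n/\log^3n\to0$. Then, for fixed $\alpha\in(0,1)$, the Gaussian multiplier band of \cite[Corollary 3.1 and Algorithm 1]{CCK} covers $f$ with probability tending to $0$. The band of Theorem~\ref{thm:density} covers $f$ with probability tending to $1-\alpha$.
\end{proposition}

\begin{remark}[Scope]
Our lower bounds concern the range of validity and the term $a\theta$. We do not claim that the rate $a\sqrt\eta$ is optimal inside that range, and at conventional bandwidths Gaussian approximation can give a better power of $n$. Since the band is simultaneous in $l$, it remains honest for $\E_f[\hat f_n]$ at any data-driven value of $l$. Controlling the bias at that value still calls for assumptions such as the self-similarity used in \cite{GN,CCK}.
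\end{remark}

\appendix
\section{Some technical tools}

In this section $\zeta_1,\dots,\zeta_n$ are independent random elements of $\R^T$ with integrable coordinates.

\begin{lemma}\label{lem:tools}
\textup{(i)} We have $\E\|\sum_i(\zeta_i-\E\zeta_i)\|_T\le2\E\|\sum_is_i\zeta_i\|_T$. If the $\zeta_i$ are centered, then $\E\|\sum_is_i\zeta_i\|_T\le2\E\|\sum_i\zeta_i\|_T$.

\textup{(ii)} If $\varphi$ is $\ell$-Lipschitz and $\varphi(0)=0$, then $\E\|\sum_is_i\varphi(\zeta_i)\|_T\le2\ell\,\E\|\sum_is_i\zeta_i\|_T$.

\textup{(iii)} Part \textup{(ii)} and the first inequality in \textup{(i)} remain true with $(\sup_tz(t))_+$ in place of $\|z\|_T$, and then $2\ell$ may be replaced by $\ell$.

\textup{(iv)} Let $|T|=p$. If the $\zeta_i$ are centered, $\|\zeta_i\|_T\le b$ and $\sum_i\var(\zeta_i(t))\le\sigma^2$ for all $t$, then $\E[\max_t\sum_i\zeta_i(t)]\le\sigma\sqrt{2\log p}+(b/3)\log p$.
\end{lemma}

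These are the symmetrization and contraction inequalities \cite[Lemma 6.3, Theorem 4.12 and its proof]{LT} and Bernstein's maximal inequality \cite[Corollary 2.6]{BLM}. For (iii), adjoin to $T$ an index at which all $\zeta_i$ vanish.

\begin{lemma}\label{lem:tal}
Let $\|\zeta_i\|_T\le b$, $\sup_t\sum_i\var(\zeta_i(t))\le\sigma^2$ and $Y:=\|\sum_i(\zeta_i-\E\zeta_i)\|_T$. Then for every $z>0$,
\begin{equation}\label{eq:tal}
\Pr\big(Y>C(\E Y+\sigma\sqrt z+bz)\big)\le e^{-z}.
\end{equation}
Moreover, for every event $A$ and every $a\ge1$,
\begin{equation}\label{eq:event}
\E[1_AY]\le C(\E Y+a\sigma+a^2b)\{\Pr(A)+e^{-a^2}\}.
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:tal} is Talagrand's inequality in the form given by Massart \cite{Mas}. Let $y_0$ be its threshold at $z=a^2$. Integration over $z\ge a^2$ gives $\E(Y-y_0)_+\le C(\sigma+b)e^{-a^2}$. Now use $1_AY\le y_01_A+(Y-y_0)_+$.
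\end{proof}

\section{Proofs for Section~\ref{sec:anti}}

The following lemma is the core of the paper. In the setting of Theorem~\ref{thm:KR}, let
\[
Y_1:=\Big(\sup_t\sum_iu_i(t)\Big)_+,\qquad
Y_2:=\Big(\sup_t\sum_i\big\{\E[u_i(t)_-^2]-u_i(t)_-^2\big\}\Big)_+.
\]

\begin{lemma}\label{lem:key}
If $T$ is finite, then
\[
\tfrac12D_\lambda\Pr(x<W\le x+\eps)\le\E\big[1\{W>x\}\{(1+\eps/\lambda)Y_1+Y_2\}\big].
\]
\end{lemma}

\begin{proof}
By scaling we may take $\lambda=1$. Put $I:=(x,x+\eps]$ and $\psi(z):=(z-x)_+\wedge(1+\eps)$. The function $\psi$ is nonnegative and nondecreasing, and
\begin{equation}\label{eq:psi}
\psi(z+r)-\psi(z)\ge r\,1\{z\in I\}\qquad\text{for }0\le r\le1.
\end{equation}
Order $T$, and let $t^*$ be the first maximizer of $\sum_j\xi_j(t)$. Fix $i$. Let $W^i$ and $t^i$ be the maximum and the first maximizer after $\xi_i$ is replaced by $\xi_i'$. Evaluating each sum at the maximizer of the other gives
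\begin{equation}\label{eq:mono}
\xi_i(t^i)-\xi_i'(t^i)\le W-W^i\le\xi_i(t^*)-\xi_i'(t^*).
\end{equation}
Put $v:=u_i(t^*)$ and $v':=u_i(t^i)$. Since $\tau_1$ is nondecreasing, \eqref{eq:mono} yields $v'\le v$. We claim that
\begin{equation}\label{eq:edge}
\psi(W)v-\psi(W^i)v'\ge1\{W\in I\}\,v_-^2+1\{W^i\in I\}\,(v')_+^2.
\end{equation}
There are three cases.
\begin{itemize}
\item If $v'\le0\le v$, the left side is nonnegative and the right side vanishes.
\item If $v<0$, then $|v'|\ge|v|$, and $W^i\ge W+|v|$ by \eqref{eq:mono}. The left side is at least $\{\psi(W+|v|)-\psi(W)\}|v|$, and \eqref{eq:psi} applies.
\item If $v'>0$, then $W\ge W^i+v'$ by \eqref{eq:mono}. The left side is at least $\{\psi(W^i+v')-\psi(W^i)\}v'$, and \eqref{eq:psi} applies.
\end{itemize}

Exchanging $\xi_i$ and $\xi_i'$ preserves the joint law and turns $(W,v)$ into $(W^i,-v')$. Taking expectations in \eqref{eq:edge} therefore gives $\E[\psi(W)v]\ge\E[1\{W\in I\}v_-^2]$. Summing over $i$,
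\[
\E\Big[1\{W\in I\}\sum_iu_i(t^*)_-^2\Big]\le\E\Big[\psi(W)\sum_iu_i(t^*)\Big]\le(1+\eps)\E[1\{W>x\}Y_1].
\]
For fixed $t$ the variable $u_i(t)$ is symmetric, so $\sum_i\E[u_i(t)_-^2]\ge D_1/2$. Hence $\sum_iu_i(t^*)_-^2\ge D_1/2-Y_2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KR}]
First let $T$ be finite. We have $\E Y_1=R_\lambda$. The function $z\mapsto\tau_1(z)_-^2$ is $2$-Lipschitz, and $(s_iu_i)_i$ has the same law as $(u_i)_i$. So Lemma~\ref{lem:tools}(iii) gives $\E Y_2\le4R_\lambda$, and Lemma~\ref{lem:key} gives the claim.

In general, take finite sets $T_k\uparrow T$, with maxima $W_k\uparrow W$. Restriction to $T_k$ does not increase $R_\lambda$ or decrease $D_\lambda$. If $x<W\le x+\eps$, then $x<W_k\le x+\eps$ for all large $k$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Write $D=D_\eps$ and $\ell=\log(p+1)$. For each $t$, the function
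\[
\lambda\mapsto\sum_i\E\big[\tau_1\big((\xi_i(t)-\xi_i'(t))/\lambda\big)^2\big]
\]
is continuous, is at least $D$ at $\lambda=\eps$, and tends to $0$ at infinity. Choose $\lambda_t\ge\eps$ at which it equals $D$. Consider the summands $(\xi_i(t)-x/n)/\lambda_t$. If $x<W\le x+\eps$, the maximum of their sum lies in $(0,1]$. For these summands $D_1=D$. Lemma~\ref{lem:tools}(iv), with a zero coordinate adjoined, gives $R_1\le\sqrt{2D\ell}+\ell/3$. Theorem~\ref{thm:KR} thus yields the bound $12\sqrt{2\ell/D}+4\ell/D$. This is at most $18\sqrt{\ell/D}$ when $\ell/D\le1/16$, and otherwise the claim is trivial.
\end{proof}

For later use we prove Theorem~\ref{thm:emp} for a family of laws around $P$. Call $\nu=\bigotimes_i\nu_i$ \emph{admissible} if $P_i/2\le\nu_i\le2P_i$ for all $i$. Under $\nu$ the symbol $\xi_i$ denotes the same function of $X_i$ as under $P$. Thus $\xi_i$ need not be centered, but
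\begin{equation}\label{eq:second}
\sum_i\E_\nu[\xi_i(t)^2]\le2\qquad\text{for all }t.
\end{equation}
Define $u_i$, $D_\lambda$, $Y_1$ and $Y_2$ under $\nu$, and put
\[
M_\lambda:=\Big\|\sum_i\{\tau_\lambda(\xi_i)-\E_\nu\tau_\lambda(\xi_i)\}\Big\|_T,\quad
V_\lambda:=\Big\|\sum_i\tau_\lambda(\xi_i)^2\Big\|_T,\quad
\Xi_\lambda:=\frac{M_\lambda}{\lambda}+\frac{(V_\lambda-2)_+}{\lambda^2}.
\]

\begin{lemma}\label{lem:clip}
Let $P$ satisfy Conditions~\ref{A1} and~\ref{A2}, and let $\nu$ be admissible.

\textup{(i)} If $\lambda\ge2\theta$, then $D_\lambda\ge1/(8\lambda^2)$.

\textup{(ii)} If $0<\lambda\le1/a$, then for every event $A$,
\[
\E_\nu[1_A(\Xi_\lambda+Y_1+Y_2)]\le C(a/\lambda)\{\Pr\nolimits_\nu(A)+e^{-a^2}\}.
\]
\end{lemma}

\begin{proof}
(i) Fix $t$. Under $P$, the sum $\sum_i\{\xi_i(t)-\tau_\theta(\xi_i(t))\}$ has standard deviation at most $1/2$ by Condition~\ref{A1}. Hence $\sum_i\var_P(\tau_\theta(\xi_i(t)))\ge1/4$. Also
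\[
|\tau_\theta(\xi_i(t))-\tau_\theta(\xi_i'(t))|\le|\xi_i(t)-\xi_i'(t)|\wedge2\theta\le\lambda|u_i(t)|.
\]
So $\sum_i\E_P[u_i(t)^2]\ge1/(2\lambda^2)$. It remains to note that $\nu_i\otimes\nu_i\ge(P_i\otimes P_i)/4$.

(ii) Since $P_i$ is the average of the probability measures $\nu_i$ and $2P_i-\nu_i$, we can generate $(s_i,X_i)$ under $P$ by choosing with a fair coin between two independent pairs. The observation has law $\nu_i$ in the first pair and $2P_i-\nu_i$ in the second. Given the first pair, the conditional mean of $s_i\tau_{1/a}(\xi_i)$ is one half of its value at that pair. Jensen's inequality and Condition~\ref{A2} give
\begin{equation}\label{eq:nurad}
\E_\nu\Big\|\sum_is_i\tau_{1/a}(\xi_i)\Big\|_T\le2a.
\end{equation}

All expectations in the rest of the proof are under $\nu$. We have $\tau_\lambda=\tau_\lambda\circ\tau_{1/a}$, and $\tau_\lambda^2$ is $2\lambda$-Lipschitz. So \eqref{eq:nurad} and Lemma~\ref{lem:tools} give
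\[
\E M_\lambda\le Ca,\qquad\E N_\lambda\le Ca\lambda,\qquad\text{where }N_\lambda:=\Big\|\sum_i\{\tau_\lambda(\xi_i)^2-\E[\tau_\lambda(\xi_i)^2]\}\Big\|_T.
\]
By \eqref{eq:second}, $(V_\lambda-2)_+\le N_\lambda$. Apply \eqref{eq:event} to $M_\lambda$ with $(b,\sigma^2)=(\lambda,2)$, and to $N_\lambda$ with $(b,\sigma^2)=(\lambda^2,2\lambda^2)$. Since $a\lambda\le1$, this proves the bound for $\Xi_\lambda$. We have also shown that $\E V_{1/a}\le C$.

Next let $\tilde u_i:=\tau_1(\{\tau_{1/a}(\xi_i)-\tau_{1/a}(\xi_i')\}/\lambda)$. Then $u_i(t)=\tilde u_i(t)$ unless $|\xi_i(t)|\vee|\xi_i'(t)|>1/a$. For every $t$ the number of such $i$ is at most $a^2(V_{1/a}+V'_{1/a})$, where $V'_{1/a}$ is computed from the copies. By contraction and \eqref{eq:nurad},
\[
\E\Big\|\sum_is_iu_i\Big\|_T\le\E\Big\|\sum_is_i\tilde u_i\Big\|_T+Ca^2\le Ca/\lambda.
\]
The variables $Y_1$ and $Y_2$ are bounded by the norms of the centered sums of $u_i$ and of $(u_i)_-^2$, respectively. By Lemma~\ref{lem:tools}, both norms have expectation at most $Ca/\lambda$. Finally $\sum_i\E[u_i(t)^2]\le4/\lambda^2$ by \eqref{eq:second}. So \eqref{eq:event} with $(b,\sigma^2)=(1,4/\lambda^2)$ gives the bound for $Y_1+Y_2$.
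\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
Exit probabilities are increasing limits of their values on finite subsets of $T$, so let $T$ be finite. Let $\nu$ be admissible, let $y:T\to\R$, and put $W:=\max_t\{\sum_i\xi_i(t)-y(t)\}$. We prove that
\begin{equation}\label{eq:nuanti}
\Pr\nolimits_\nu(0<W\le\eps)\le Ca(\eps+\theta)\{\Pr\nolimits_\nu(W>0)+e^{-a^2}\}.
\end{equation}
The theorem is the case $\nu=P$. Put $\lambda:=\eps+2\theta$. If $\lambda>1/a$, then \eqref{eq:nuanti} is trivial. Otherwise absorb $-y$ into the first summand, which does not change the $u_i$. Lemma~\ref{lem:key} and Lemma~\ref{lem:clip} with $A=\{W>0\}$ bound the left side of \eqref{eq:nuanti} by $16\lambda^2\cdot C(a/\lambda)\{\Pr_\nu(W>0)+e^{-a^2}\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:generic}}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
As above, let $T$ be finite. Put $\eps:=\sqrt\eta+\theta$. Since $\rho\le c$, we may assume that $\eta\le1/2$ and $\eps\le1/a$. Let $(\mu,\nu,\pi)$ be either $(P,Q,\eta)$ or $(Q,P,\eta/(1+\eta))$. In both cases $\mu$ is admissible, $\pi\le\eta$, and
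\[
\nu_i=(1-\pi)\mu_i+\pi\chi_i
\]
for a probability measure $\chi_i\le2P_i$. Indeed, $\chi_i=\{Q_i-(1-\eta)P_i\}/\eta$ in the first case, and $\chi_i=\{(1+\eta)P_i-Q_i\}/\eta$ in the second. We will show that
\begin{equation}\label{eq:oneside}
\Gamma_\mu(y)-\Gamma_\nu(y)\le C\rho\,\bar q,\qquad\bar q:=\Gamma_\mu(y)+e^{-a^2}.
\end{equation}
For $C\rho\le1/2$, the second case of \eqref{eq:oneside} gives $\Gamma_Q(y)\le2\Gamma_P(y)+e^{-a^2}$. The two cases together then prove the theorem.

\emph{Step 1: coupling.} Let $\xi_i$ and $\zeta_i$ be the $i$th standardized summand evaluated at draws from $\mu_i$ and $\chi_i$, respectively. Let $B_i$ be Bernoulli$(\pi)$, and let all these variables be independent. Then $(1-B_i)\xi_i+B_i\zeta_i$ is distributed as the summand under $\nu$. Its centered version is
\[
\bar\xi_i:=(\xi_i-\E\xi_i)-(B_i\xi_i-\pi\E\xi_i)+(B_i\zeta_i-\pi\E\zeta_i).
\]
Put
\[
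W:=\max_t\Big\{\sum_i(\xi_i-\E\xi_i)(t)-y(t)\Big\},\qquad W':=\max_t\Big\{\sum_i\bar\xi_i(t)-y(t)\Big\}.
\]
Then $\Gamma_\mu(y)-\Gamma_\nu(y)\le\Pr(W>0,W'\le0)$. If $t^*$ is the first maximizer in $W$, then $W'\ge W-H$, where
\[
H:=\sum_i(B_i\xi_i-\pi\E\xi_i)(t^*)-\sum_i(B_i\zeta_i-\pi\E\zeta_i)(t^*).
\]

\emph{Step 2: the loss at the maximizer.} Let $0<\lambda\le1/a$, and define $M_\lambda$, $V_\lambda$ and $\Xi_\lambda$ under $\mu$. With every function of $t$ evaluated at $t^*$, write $H=H_1+H_2+H_3-H_4$, where
\begin{align*}
H_1&:=\sum_iB_i\{\xi_i-\tau_\lambda(\xi_i)\},& H_2&:=\sum_i(B_i-\pi)\tau_\lambda(\xi_i),\\
H_3&:=\pi\sum_i\{\tau_\lambda(\xi_i)-\E\xi_i\},& H_4&:=\sum_i(B_i\zeta_i-\pi\E\zeta_i).
\end{align*}
Condition on $\xi=(\xi_1,\dots,\xi_n)$, which fixes $t^*$. At most $V_\lambda/\lambda^2$ indices have $|\xi_i(t^*)|>\lambda$, so $\Pr(H_1\ne0\mid\xi)\le\pi V_\lambda/\lambda^2$. The variables $H_2$ and $H_4$ are conditionally centered, with variances at most $\pi V_\lambda$ and $2\pi$. Since $|z-\tau_\lambda(z)|\le z^2/\lambda$, inequality \eqref{eq:second} gives $|H_3|\le\pi(M_\lambda+2/\lambda)$. We use Chebyshev's inequality at level $\lambda/3$ for $H_2$ and $H_4$, together with $1\{|H_3|\ge\lambda/3\}\le3|H_3|/\lambda$, and obtain
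\begin{equation}\label{eq:loss}
\Pr(H\ge\lambda\mid\xi)\le C\eta(\lambda^{-2}+\Xi_\lambda).
\end{equation}

\emph{Step 3: dyadic layers.} Put $\lambda_j:=2^j\eps$, and let $J\ge0$ be the largest integer with $\lambda_J\le1/a$. Define $A_j:=\{\lambda_j<W\le2\lambda_j\}$ for $0\le j<J$, and $A_J:=\{W>\lambda_J\}$. Apply \eqref{eq:nuanti} under $\mu$, with the centering absorbed into $y$. This gives
\[
\Pr(0<W\le\eps)\le Ca\eps\bar q,\qquad\Pr(A_j)\le Ca\lambda_j\bar q\quad(j<J).
\]
The latter bound holds for $j=J$ as well, because $a\lambda_J>1/2$. Each $A_j$ is contained in $\{W>0\}$, so Lemma~\ref{lem:clip}(ii) gives $\E[1_{A_j}\Xi_{\lambda_j}]\le Ca\bar q/\lambda_j$. On $A_j\cap\{W'\le0\}$ we have $H\ge\lambda_j$. Hence \eqref{eq:loss} yields
\[
\Pr(W>0,W'\le0)\le Ca\eps\bar q+C\eta\sum_{j=0}^J\frac{a\bar q}{\lambda_j}\le Ca\Big(\eps+\frac\eta\eps\Big)\bar q\le C\rho\bar q.
\]
This is \eqref{eq:oneside}.
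\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Put $h:=\sqrt\eta$, $W:=\sup_t\{|Z_P(t)|-w(t)\}$ and $S(x):=\Pr_P(W>x)$. We use Theorems~\ref{thm:emp} and~\ref{thm:comp} with the functions $-g_{i,t}$ adjoined. Theorem~\ref{thm:emp} gives $S(x)-S(x+5h)\le C\rho\{S(x)+\alpha\}$ for all $x$. Since $\rho\le c$, it follows that
\begin{equation}\label{eq:shift}
|S(x)-S(x')|\le C\rho\{S(x')+\alpha\}\qquad\text{whenever }|x-x'|\le5h.
\end{equation}

Fix a nonrandom $Q$ that is $\eta$-close to $P$. A variance is the minimum of the second moments about constants, so $\sigma_Q^2/\sigma_P^2\in[1-\eta,1+\eta]$. As $\eta\le1/2$, this gives $|\sigma_P/\sigma_Q-1|\le\eta$. Therefore
\[
W_Q:=\sup_t\{|Z_P(t)|\sigma_P(t)/\sigma_Q(t)-w(t)\}
\]
is within $h$ of $W$ on the event $\{\|Z_P\|_T\le1/h\}$, and
\[
S(x+h)-\delta\le\Pr\nolimits_P(W_Q>x)\le S(x-h)+\delta.
\]
Let $S_Q(x):=\Pr_Q(\sup_t\{|Z_Q(t)|-w(t)\}>x)$. Theorem~\ref{thm:comp} with $y=(x+w)\sigma_Q/\sigma_P$ compares $S_Q(x)$ with $\Pr_P(W_Q>x)$. Together with \eqref{eq:shift}, it gives
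\begin{equation}\label{eq:SQ}
|S_Q(x)-S(x')|\le C\big[\rho\{S(x')+\alpha\}+\delta\big]\qquad\text{whenever }|x-x'|\le4h.
\end{equation}

Put $c_Q:=\inf\{x:S_Q(x)\le\alpha\}$. Let $c_-$ and $c_+$ be the infimum and supremum of $c_Q$ over all $\eta$-close $Q$. They are nonrandom, and $c_-\ge-w(t)$ for any $t$. By Condition~\ref{A3}, with probability at least $1-\delta$ the law $\hat Q$ is $\eta$-close to $P$ and $\|Z_P\|_T\le1/h$. On that event $\hat c(\alpha)\in[c_-,c_+]$, and
\[
\Big|\sup_t\Big\{\frac{|\hat m(t)-m(t)|}{\sigma_{\hat Q}(t)}-w(t)\Big\}-W\Big|\le h+(1+\eta)h\le3h.
\]
Consequently, with $S(\infty)=0$,
\begin{equation}\label{eq:sandwich}
S(c_++3h)-\delta\le\Pr\nolimits_P(m\notin\mathcal C)\le S(c_--3h)+\delta.
\end{equation}

For the upper bound we may assume $c_-<\infty$. Choose $Q$ with $c_Q\le c_-+h$. Since $S_Q(c_Q)\le\alpha$, inequality \eqref{eq:SQ} gives $S(c_--3h)\le\alpha+C(\rho\alpha+\delta)$.

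For the lower bound, first let $c_+<\infty$, and choose $Q$ with $c_Q>c_+-h$. Then $S_Q(c_+-h)>\alpha$, and \eqref{eq:SQ} gives $S(c_++3h)\ge\alpha-C(\rho\alpha+\delta)$. If $c_+=\infty$, some $Q$ has $S_Q(1/h)>\alpha$, whereas $S(1/h)\le\delta$. Then \eqref{eq:SQ} gives $\alpha\le C(\rho\alpha+\delta)$, and the lower bound is trivial. The theorem now follows from \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Let $p=\lceil e^{\sqrt n}\rceil$ and $X=(B,Y)$. Here $B$ is Bernoulli$(\pi)$ with $\pi\in[1/4,3/4]$, and $Y\sim N(0,I_p)$ is independent of $B$. Let $g_t(X)=BY_t$. The standardized third moments are bounded, and the sample frequency of $B$ provides a pilot with $\eta=O_P(n^{-1/2})$.

The variable $W_n$ is distributed as $\sqrt{N/n}\,M$, where $N$ is binomial$(n,\pi)$ and $M$ is an independent maximum of $p$ standard normal variables. There are constants $d_p\sim\sqrt{2\log p}$ such that $d_p(M-d_p)$ is tight. Since $d_p^2\asymp\sqrt n$, the variables $\sqrt n(W_n/d_p-\sqrt\pi)$ are tight, uniformly in $\pi$. Take
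\[
\pi_0=1/2,\qquad\pi_1=1/2+K/\sqrt n,\qquad x_n=d_p(\sqrt{\pi_0}+\sqrt{\pi_1})/2.
\]
For a large fixed $K$ and all large $n$, the probability of $\{W_n\le x_n\}$ is at least $3/4$ under $\pi_0$ and at most $1/4$ under $\pi_1$. A uniformly consistent estimator would thus give a test between $\pi_0$ and $\pi_1$ with both errors tending to zero. This is impossible, because the likelihood ratio of the sample has second moment $(1+4K^2/n)^n\le e^{4K^2}$.

(ii) Let $X=(s,U)$, where $s$ is a symmetric sign and $U$ is independent of $s$, with an arbitrary law on $\{1,\dots,n^4\}$. Let $T_n$ consist of all maps $t:\{1,\dots,n^4\}\to\{-1,0,1\}$ with at most $n^3$ nonzero values. Put $g_t(X)=s+t(U)/\sqrt n$. Then
\[
W_n=\frac1{\sqrt n}\sum_is_i+\Delta,\qquad\Delta:=\max_t\Big\{\frac1n\sum_it(U_i)-\E[t(U)]\Big\}\in[0,2],
\]
and the stated bounds hold.

If $U$ is uniform on $\{1,\dots,n^4\}$, then $\Delta\le1+1/n$. If $U$ is uniform on a subset $A$ of size $n^3$, then $\Delta\ge2-2/n^2$: take $t=1$ on the sample and $t=-1$ on the rest of $A$. With $\Phi$ the standard normal distribution function, $\Pr(W_n\le3/2)$ is therefore at least $\Phi(1/2)-o(1)$ in the first case and at most $\Phi(-1/2)+o(1)$ in the second.

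Now draw $A$ uniformly at random. In either experiment the $U_i$ are distinct with probability at least $1-1/n$. Given that event, they are uniform over the $n$-tuples of distinct points. The total variation distance between the two experiments thus tends to zero, which rules out a uniformly consistent estimator.
\end{proof}

\section{Proofs for Section~\ref{sec:density}}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Here constants may depend on $\beta$, $L$ and $d$. We have $b_n\ge1$ and $\Lambda_n\ge1+\log n$. By choosing $c$ small we may assume that $n$ is large. Condition~\ref{A1} holds with $\theta=2b_n/\sqrt n$.

The centered, standardized kernels have unit variance and are bounded by $2b_n$. Their covering numbers at radius $2b_nr$ are at most $(CA_n/r)^{v_n+1}$. The maximal inequality for VC type classes \cite[Corollary 5.1]{CCKb} gives
\[
\E_f\|Z_P\|_T\le C\big(\sqrt{\Lambda_n}+b_n\Lambda_n/\sqrt n\big)\le C\sqrt{\Lambda_n}.
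\]
By \eqref{eq:achoice}, Condition~\ref{A2} holds with $a=C\sqrt{\Lambda_n}$, and then $e^{-a^2}\le1/n\le\alpha$.

Put $\eta:=(n^{-\gamma}+B_n)^2$. The bias requirement in Condition~\ref{A3} holds. Inequality \eqref{eq:tal} with $z=2\Lambda_n$ gives $\Pr_f(\|Z_P\|_T>C\sqrt{\Lambda_n})\le n^{-2}$. Since $\eta^{-1/2}\ge\sqrt{\Lambda_n}/\rho_n$, we get $\Pr_f(\|Z_P\|_T>\eta^{-1/2})\le n^{-2}$.

It remains to check the pilot. On each cube of the histogram, the average of $f$ is within a factor $1\pm Cn^{-4\gamma}$ of every value of $f$. Each cube has expected count at least $cn^{2/(2+d)}$, and $4\gamma\le1/(2+d)$. By Chernoff's inequality, all counts are within a factor $1\pm n^{-2\gamma}/3$ of their means, except with probability at most $Cn\exp(-cn^{1/(2+d)})\le n^{-2}$. Outside this exceptional event $\hat Q$ is $n^{-2\gamma}$-close to $P$. So Condition~\ref{A3} holds with $\delta=2n^{-2}\le2\rho_n\alpha$. Finally $\rho\le C\rho_n$, and Theorem~\ref{thm:band} applies.
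\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Put $k:=1/h_n$ and $\mu:=n/k$, and let $N_1,\dots,N_k$ be the bin counts. Condition VC holds with $b_n^2\le2k$ and $\Lambda_n\le C\log n$, and there is no bias. The second assertion is thus a case of Theorem~\ref{thm:density}.

For the first, define $z$ by $1-\Phi(z)=\alpha/(2k)$, so that $z^2\sim2\log n$. On an empty bin the band reduces to $\{0\}$ and misses $f$. If no bin is empty, the multiplier process consists of $k$ standard normal variables, so its critical value is at most $z$. Coverage then implies $\mu-N_j\le z\sqrt{N_j}$ for all $j$. Equivalently, $N_j\ge\mu(1-v)$ for all $j$, where $v\in(0,1)$ solves $\mu v^2=z^2(1-v)$. Our assumptions give $v\sim z/\sqrt\mu\to0$ and $z^2v\to\infty$.

For large $n$, the interval $[\mu(1-v)-1/v,\ \mu(1-v))$ contains at least $1/(2v)$ integers $r$. Let
\[
\varphi(u):=(1-u)\log(1-u)+u=u^2/2+u^3/6+O(u^4).
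\]
Since $\mu^2=o(n)$, the binomial probabilities at these integers are asymptotic to the Poisson ones. Stirling's formula gives
\[
\Pr(N_1=r)\ge c\mu^{-1/2}e^{-\mu\varphi(1-r/\mu)}\ge c\mu^{-1/2}e^{-\mu\varphi(v)}.
\]
The second step holds because $0<1-r/\mu-v\le1/(\mu v)=o(v)$ and $\varphi'=O(v)$ on this range. Moreover,
\[
\mu\varphi(v)=\tfrac12z^2(1-v)\{1+v/3+O(v^2)\}\le z^2/2-z^2v/4
\]
for large $n$. Summing over $r$ and using $v\sqrt\mu\le z$, we obtain
\[
k\Pr\big(N_1<\mu(1-v)\big)\ge ck\,z^{-1}e^{-z^2/2}e^{z^2v/4}\ge c\alpha\,e^{z^2v/4}\to\infty.
\]
Multinomial counts are negatively associated \cite{JP}. The coverage probability is therefore at most $\Pr(N_1\ge\mu(1-v))^k$, which tends to zero.
\end{proof}

\end{document}
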